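# Age of Information and the Routes of Cross Traffic in an Overtake-Free Path

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the Age of Information at the end of an overtake-free path depends on where the other classes of packets go, once the load of every node is fixed. The path consists of exponential First-Come-First-Served (FCFS) queues with independent Poisson inputs and no feedback, so the delay distribution depends on the loads alone. The age does not. We derive an exact identity for the difference between the age distributions under two routings, in terms of the traffic shared by each pair of nodes. For *weakly nested* routings, which include all Markov routings, more sharing makes the age stochastically larger. This ordering holds for all routings on at most three nodes, and can fail on four. We also obtain, for every routing, a closed form for the heavy-traffic limit of the mean age minus the mean delay. For weakly nested routings, this limit is a lower bound at all stable service rates.

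## 1 Introduction

The Age of Information (AoI) at a monitor is the time elapsed since the generation of the latest update it has received. We write $H$ for its stationary value and $\bar H$ for its mean.

Updates usually share their path with other traffic. At one extreme, the same competing packets accompany them from source to destination. At the other, they meet new competitors at every node. If the node loads agree, classical queueing theory gives the same queue-length distribution and the same end-to-end delay distribution in both cases. Koukoutsidis [12] proposed a formula for the mean AoI in overtake-free networks that likewise sees the other classes only through the loads.

We study whether the AoI can tell such networks apart, and which of them gives fresher information. The answer is expressed through the *overlap* $\Gamma_{ij}$, the rate of cross packets that visit both node $i$ and node $j$. For the feed-forward exponential model of Sect. 3, we prove the following.

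- For any two routings with equal loads, the difference between the age distributions is a weighted sum of the differences between the overlaps (Theorem 1).
- If both routings are weakly nested, or the path has at most three nodes, all the weights are positive. Among such routings, one-hop cross traffic is best and a layered routing is worst (Theorem 2).
- For every routing, the heavy-traffic limit of the mean age minus the mean delay is found by inverting a triangular matrix. For weakly nested routings this gives a sharp lower bound (Theorem 3).
- With crossing routes on four nodes, a larger overlap can lower the probability that the age exceeds a threshold (Theorem 4).

## 2 Related work

The basic formula for the mean AoI is due to Kaul, Yates and Gruteser [9]. A general relation between the distributions of age, peak age and delay was given in [6]. A single FCFS queue shared by several sources was solved in [10, 15] for exponential service and in [7] for general service.

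Less is known about paths. The mean age for two queues without cross traffic is known [8]. It is rederived in [14], which also gives bounds for longer tandems. Chiariotti et al. [2] consider Markov-routed cross traffic and obtain bounds, together with an approximation that depends on this traffic through the node loads. The derivation in [12] applies a single-queue formula at each node, which replaces the interarrival time at the entrance of the path by the local one. These two variables have the same distribution, but they are not equally correlated with the local waiting time. We know of no earlier comparison of ages under different routings with the same loads.

Outside the AoI literature, the closest work is that of Daduna and Szekli [4], who compare the internal correlations of exponential networks under changes of routing. Comparing two evolutions that share a stationary distribution is also the idea behind Theorem 1. The effect of spatially correlated background traffic on a tagged stream was examined for ATM networks in [3]. The equations of Sect. 4.1 have the form of an event chain [1], in which one particle moves at a time. The exchange step in Sect. 4.2 starts from a standard likelihood-ratio argument [5].

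## 3 The model

The path has nodes $1,\dots,n$. Node $j$ is a FCFS queue with an infinite buffer and independent exponential service times of rate $\mu_j$. Updates are generated as a Poisson process of rate $\lambda>0$ and visit all the nodes in order. For $a\le b$, cross packets of class $[a,b]$ enter at node $a$ as a Poisson process of rate $\gamma_{ab}\ge0$ and leave after node $b$. All inputs are independent. We call $\gamma$ the *routing*. Traffic that leaves the path and returns to it is not covered.

The overlaps, total arrival rates and spare capacities are
$$\Gamma_{ij}=\sum_{a\le i,\ b\ge j}\gamma_{ab}\quad(i\le j),\qquad \lambda_j=\lambda+\Gamma_{jj},\qquad \nu_j=\mu_j-\lambda_j .$$
We assume $\nu_j>0$. The overlaps determine the routing by inclusion–exclusion. Whenever two routings $\gamma,\gamma'$ are compared, they have the same $\lambda$, $\mu_j$ and $\Gamma_{jj}$. The *mirror* of a network has its nodes, and all its routes, in reverse order.

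We use two classical facts about the stationary network.

- **(F1)** The sojourn times of an update at the $n$ nodes are independent exponentials with rates $\nu_j$ [13, 16]. Their sum is the delay $S$.
- **(F2)** The network observed in reverse time is its mirror [11]. Applied to the first $k$ nodes, this shows that updates leave node $k$ as a Poisson process of rate $\lambda$.

For $a<c\le y<z$, the routes $[a,y]$ and $[c,z]$ *cross*, whereas $[a,z]$ and $[c,y]$ are *nested*. A routing is **weakly nested** if
$$\gamma_{ay}\gamma_{cz}\le\gamma_{az}\gamma_{cy}\qquad\text{for all }a<c\le y<z. \tag{1}$$
Every routing without crossing routes satisfies (1). So does every Markov routing, in which a cross packet continues after node $j$ with a probability that depends only on $j$; then (1) is an equality. The condition is preserved by taking the mirror and by keeping only the first $k$ nodes.

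We generate the services by independent Poisson processes of *ticks*, of rate $\mu_j$ at node $j$. At a tick, the first packet in the queue, if any, departs. Packets that reach a node at times $t_1\le t_2\le\cdots$ therefore leave at
$$d_r=\text{the first tick after }\max(t_r,d_{r-1}). \tag{2}$$

## 4 AoI under different routings

### 4.1 An exact comparison

Let $Y$ be the peak age, the time from the generation of an update to the delivery of the next one. Fix $x>0$. The age at time $x$ is at most $x$ exactly when some update is both generated and delivered in $[0,x]$. Such updates are consecutive, so the indicator of this event is their number minus the number of consecutive pairs among them. Taking expectations gives the relation of [6]:
$$\Pr(H>x)=1-\lambda E(x-S)^++\lambda E(x-Y)^+. \tag{3}$$
By (F1), only the last term can depend on the routing.

The *trajectory* of an update is $\tau=(\tau_0,\dots,\tau_n)$, where $\tau_0$ is its generation time and $\tau_j$ its departure time from node $j$. Put
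$$s_j=\tau_j-\tau_{j-1},\qquad m(\tau)=\prod_{j=1}^n\nu_je^{-\nu_js_j},\qquad \Delta_x=\{0\le\tau_0\le\dots\le\tau_n\le x\}.$$
For $0\le k\le n$, define an initially empty network $R(k,\tau)$ as follows.

- Cross packets enter at node $j$ from time $\tau_{j-1}$ on.
- Node $j$ has Poisson ticks after time $\tau_j$. If $j>k$, it also has a *spare tick* at $\tau_j$.
- A single update, the *probe*, is generated after $\tau_0$, following an exponential time of rate $\lambda$.

Let $f_k(\tau)$ be the probability that the probe is delivered by time $x$.

In the original network, a trajectory $\tau$ is determined by the outside arrivals at each node $j$ up to $\tau_{j-1}$ and by its ticks up to $\tau_j$. By the strong Markov property, applied node by node, the later arrivals and ticks are independent Poisson processes. Given $\tau$, the next update thus behaves as the probe of $R(n,\tau)$. Hence
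$$E(x-Y)^+=\int_{\Delta_x}f_n\,m\,d\tau. \tag{4}$$

To find equations for $f_k$, set $\tau_{n+1}=x$ and let $\tau^t$ be $\tau$ with $\tau_k$ replaced by $t$. In $R(k,\tau)$, consider the first event after $\tau_k$ among the ticks of node $k$ and the outside arrivals at node $k+1$. If none occurs by time $t\le\tau_{k+1}$, the network is $R(k,\tau^t)$. If the first occurs at $t<\tau_{k+1}$, there are three cases.

- It is a tick. The network is then $R(k-1,\tau^t)$.
- It is a packet of class $[k+1,b]$. This packet is the first to reach each of the nodes $k+1,\dots,b$, and it uses their spare ticks. What remains is $R(b,\tau^t)$.
- It is the probe, which requires $k=0$. The probe uses all the spare ticks and is delivered at $\tau_n\le x$.

Conditioning on this event shows that $f_k$ is Lipschitz in $\tau_k$ on its closed range. With $\partial_k=\partial/\partial\tau_k$ and $\mu_0=0$, almost everywhere
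$$\partial_kf_k=\mu_k(f_k-f_{k-1})+\sum_{b>k}\gamma_{k+1,b}(f_k-f_b)+\lambda\mathbb 1_{\{k=0\}}(f_0-1). \tag{5}$$
For $k<n$, no packet can use the spare tick of node $k+1$ when $\tau_k=\tau_{k+1}$, so $f_k=f_{k+1}$ on that face of $\Delta_x$. Also $f_n=0$ on the face $\tau_n=x$.

Now take a second routing $\gamma'$. Let $\hat f_k$ be the corresponding functions for its mirror, and set $g_k(\tau)=\hat f_{n-k}(x-\tau_n,\dots,x-\tau_0)$. With $\mu_{n+1}=0$, equation (5) becomes
$$-\partial_kg_k=\mu_{k+1}(g_k-g_{k+1})+\sum_{a\le k}\gamma'_{ak}(g_k-g_{a-1})+\lambda\mathbb 1_{\{k=n\}}(g_n-1). \tag{6}$$
Here $g_k=g_{k+1}$ on the face $\tau_k=\tau_{k+1}$ for $k<n$, and $g_0=0$ on the face $\tau_0=0$.

Integrate $\partial_k(f_kg_km)$ over $\Delta_x$, first in $\tau_k$. The upper boundary term for $k$ cancels the lower one for $k+1$, and the two outermost terms vanish. Therefore
$$\int_{\Delta_x}\sum_{k=0}^n\big[g_k\partial_kf_k+f_k\partial_kg_k+(\nu_{k+1}-\nu_k)f_kg_k\big]\,m\,d\tau=0, \tag{7}$$
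where $\nu_0=\nu_{n+1}=0$. Define
$$\phi_j=f_{j-1}-f_j,\qquad \psi_i=g_i-g_{i-1}.$$
Thus $\phi_j$ is the loss in the probability of timely delivery when the spare tick of node $j$ is removed. The quantity $\psi_i$ has the same meaning for node $i$ in the mirror of $\gamma'$.

Substitute (5) and (6) into (7). The terms containing $\mu$ or $\nu$ add up to
$$\sum_{k=1}^n\lambda_k(f_kg_k-f_{k-1}g_{k-1})=\lambda(f_ng_n-f_0g_0)+\sum_k\Gamma_{kk}(f_k\psi_k-g_{k-1}\phi_k).$$
The indicator terms give $\lambda g_0(f_0-1)-\lambda f_n(g_n-1)$. By telescoping, the remaining terms are
$$\sum_{a\le b}\gamma_{ab}\,g_{a-1}(f_{a-1}-f_b)=\sum_j\Gamma_{jj}g_{j-1}\phi_j-\sum_{i<j}\Gamma_{ij}\psi_i\phi_j,$$
$$-\sum_{a\le b}\gamma'_{ab}\,f_b(g_b-g_{a-1})=-\sum_i\Gamma'_{ii}f_i\psi_i+\sum_{i<j}\Gamma'_{ij}\psi_i\phi_j.$$
Since the loads agree, the total is $\lambda(f_n-g_0)+\sum_{i<j}(\Gamma'_{ij}-\Gamma_{ij})\psi_i\phi_j$.

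By (4), $\int g_0m\,d\tau$ equals $E(x-Y)^+$ for the mirror of $\gamma'$. Taking $\gamma=\gamma'$ and using (3), we see that a network and its mirror have the same age distribution, as can also be deduced from (F2). The general case then gives our first result.

**Theorem 1.** *For any two routings with the same loads and every $x>0$,*
$$\Pr(H'>x)-\Pr(H>x)=\sum_{i<j}(\Gamma'_{ij}-\Gamma_{ij})\int_{\Delta_x}\psi_i\,\phi_j\,m\,d\tau. \tag{8}$$

### 4.2 The sign of the weights

Removing a tick need not delay the probe. It may hold back a packet that is about to leave the path, and so let another packet clear a later node sooner. We show that under (1) this effect cannot prevail on average.

Fix all ticks and all entry times of cross packets, so that only the exit nodes are random. A packet entering at node $c$ has an exit law proportional to $\gamma_{c\cdot}$. For nonnegative vectors $p,q$, write $p\succeq_cq$ if
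$$p(y)q(z)\le p(z)q(y)\qquad\text{for all }c\le y<z.$$

A *train leaving node $j$* is a finite list of cross packets followed by the probe, with nondecreasing departure times from node $j$. Its cross packets have independent exit nodes in $\{j,\dots,n\}$, and each of their exit laws $p$ satisfies $p\succeq_c\gamma_{c\cdot}$ for all $c>j$. For $j=0$, the times are arrival times at node 1.

**Lemma.** *Assume (1). Each of the following changes from one train to another makes the delivery time of the probe stochastically no smaller:*

*(a) postponing departure times without changing the order;*

*(b) inserting a cross packet;*

*(c) exchanging the exit laws $p,q$ of two adjacent cross packets, where $p$ belongs to the earlier one and $p\succeq_jq$.*

*Proof.* We use downward induction on $j$. The case $j=n$ is immediate, so let $j<n$.

For (a) and (b), condition on which packets continue to node $j+1$. This preserves the inequalities required of their laws. Merge these packets with the outside packets that enter node $j+1$ ahead of the probe. By (1), the output is a train leaving node $j+1$.

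By (2), a postponement within the merged list postpones departures. An insertion adds one departure and postpones the later ones. The induction hypothesis therefore gives (b).

For (a), move one packet at a time, starting with the probe. Each move consists of postponements within the merged list, and of steps in which the moving packet falls behind an outside packet with the same arrival time. For the probe, such a step is an insertion. For a cross packet with law $p\succeq_{j+1}\gamma_{j+1,\cdot}$, it leaves the departure times unchanged and is change (c) at node $j+1$. This proves (a).

For (c), let $F(y,z)$ be the probability that the probe misses a given deadline when the earlier packet exits at $y$ and the later one at $z$. The exchange increases the probability of a miss by
$$\sum_y\sum_{z>y}w_y(z)\,[F(y,z)-F(z,y)],\qquad w_y(z)=p(z)q(y)-p(y)q(z)\ge0.$$
Fix $y$ and put $w_y(z)=0$ for $z\le y$. We may assume that $w_y$ is not identically zero. If $w_y(z)>0$ and $z<z'$, then $p(z)>0$ and
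$$w_y(z')p(z)-w_y(z)p(z')=p(y)\,[p(z')q(z)-p(z)q(z')]\ge0.$$
For $j<c\le z$, this gives
$$w_y(z)\gamma_{cz'}\le w_y(z)\,\frac{p(z')}{p(z)}\,\gamma_{cz}\le w_y(z')\gamma_{cz}.$$
Hence $w_y\succeq_c\gamma_{c\cdot}$ for every $c>j$.

The systems defining $F(y,z)$ and $F(z,y)$ evolve identically up to and including node $y$. Condition on that evolution and on which of the other packets continue beyond $y$. The inner sum then measures the effect of moving one packet, with exit law proportional to $w_y$, from the earlier position to the later one in a train leaving node $y$.

Any packet between these positions entered at a node $c$ with $j<c\le y$. Its law is $\gamma_{c\cdot}$ restricted to exits beyond $y$. The move is therefore a sequence of changes (a) and (c) at node $y$. If $y>j$, the induction hypothesis applies. If $y=j$, there is no packet in between, and only (a) is needed, which we have already proved for $j$. So every inner sum is nonnegative. ∎

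Couple $R(j-1,\tau)$ and $R(j,\tau)$ through the same arrivals and Poisson ticks. Condition on the ticks, the entry times and the exits before node $j$. By (1), the two outputs of node $j$ are trains, and by (2) they differ by a postponement. The conditional contribution to $\phi_j$ is thus nonnegative.

For $\tau$ in the interior of $\Delta_x$, this contribution equals 1 on the following event, which has positive probability:

> **(E)** No cross packet enters before $x$. The probe is generated before $\tau_1$. Each node $k<j$ ticks in $(\tau_k,\tau_{k+1})$, and node $j$ does not tick in $(\tau_j,x]$.

Hence $\phi_j>0$. The same argument in the mirror of $\gamma'$ gives $\psi_i>0$. Since (8) involves only $j\ge2$, we have used (1) only for $c\ge3$, and likewise in the mirror. Those instances are vacuous when $n\le3$. We have proved the following.

**Theorem 2.** *Let $\gamma\ne\gamma'$ have the same loads. Suppose that both are weakly nested, or that $n\le3$. If $\Gamma_{ij}\le\Gamma'_{ij}$ for all $i<j$, then*
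$$\Pr(H>x)<\Pr(H'>x)\qquad\text{for every }x>0.$$

One-hop routing, which uses only the classes $[j,j]$, has $\Gamma_{ij}=0$ for $i<j$. It is therefore the unique best weakly nested routing for the given loads.

In the other direction, every routing satisfies $\Gamma_{ij}\le\min_{i\le k\le j}\Gamma_{kk}$. Equality holds for the *layered* routing, in which $\gamma_{ab}$ is the length of the set of levels $h>0$ for which $[a,b]$ is a maximal interval of $\{k:\Gamma_{kk}>h\}$. Its routes do not cross, so it is the unique worst weakly nested routing.

**Remark.** The mean peak age is $ES+1/\lambda$ under every routing. By (3), Theorem 2 thus also orders the peak ages in the convex order. Shared routes raise the age by making its peaks more variable.

### 4.3 The mean age

Let $M$ be the upper triangular matrix with $M_{ij}=\lambda+\Gamma_{ij}$ for $i\le j$. Let $M_J$ be its principal submatrix on a set $J$ of nodes, and let $\mathbf 1$ be a vector of ones.

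**Theorem 3.** *(i) Fix $\lambda$, any routing and a nonempty set $J$. Let the service rates vary so that $\nu_j\to0$ for $j\in J$ and $\nu_j\to\infty$ for $j\notin J$. Then*
$$\bar H-\sum_{j=1}^n\frac1{\nu_j}\ \longrightarrow\ \frac1\lambda-\mathbf 1^{\mathsf T}M_J^{-1}\mathbf 1 .$$
*(ii) If the routing is weakly nested, then at all stable service rates*
$$\bar H\ \ge\ \sum_{j=1}^n\frac1{\nu_j}+\frac1\lambda-\mathbf 1^{\mathsf T}M^{-1}\mathbf 1 .$$

*Proof.* Let $\tau,\tau'$ be the trajectories of two consecutive updates, and put $G_k=\tau'_k-\tau_k$. Each $G_k$ is exponential with rate $\lambda$, and $G_0$ is independent of $\tau$. Write
$$c_k=\operatorname{Cov}(G_0,G_k),\qquad u_k=\lambda(c_{k-1}-c_k).$$
The delay of the second update is $S'=S+G_n-G_0$. The formula $\bar H=\lambda E[G_0S']+1/\lambda$ of [9] therefore gives
$$\bar H=ES+\lambda c_n=ES+\frac1\lambda-\sum_ku_k. \tag{9}$$

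Let $K_k$ count the departures from node $k$ in $(\tau_k,\tau'_k]$. They consist of the second update and, for $a\le k\le b$, the packets of class $[a,b]$ that enter in $(\tau_{a-1},\tau'_{a-1})$. Hence
$$E[K_k\mid G_0]=1+\sum_{a\le k\le b}\gamma_{ab}E[G_{a-1}\mid G_0].$$
Setting $e_k=\operatorname{Cov}(G_0,\lambda_kG_k-K_k)$, we obtain
$$\lambda_kc_k-\sum_{a\le k\le b}\gamma_{ab}c_{a-1}=e_k,\qquad\text{or equivalently}\qquad\sum_{i\le k}u_iM_{ik}=1-\lambda e_k. \tag{10}$$

(i) For $k\notin J$, we have $u_k=-\lambda\operatorname{Cov}(G_0,\tau'_k-\tau'_{k-1})$, so $|u_k|\le1/\nu_k\to0$.

For $k\in J$, let $T_k$ count the ticks of node $k$ in $(\tau_k,\tau'_k]$, and let $C_k=T_k-K_k$ count the unused ones. Wald's identity gives $E[T_k\mid G_0]=\mu_kE[G_k\mid G_0]$. Thus
$$EC_k=\nu_k/\lambda\to0,\qquad e_k=\operatorname{Cov}(G_0,C_k)-\nu_kc_k .$$
Since $E(T_k-\mu_kG_k)^2=\mu_k/\lambda$, the variables $T_k$ are bounded in $L^2$. Consequently
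$$E[G_0C_k]\le\|T_k\|_2\,\|G_0\mathbb 1_{\{C_k>0\}}\|_2\to0 .$$
As $|c_k|\le\lambda^{-2}$, we get $e_k\to0$. The equations (10) for $k\in J$ now give $\sum_ku_k\to\mathbf 1^{\mathsf T}M_J^{-1}\mathbf 1$.

(ii) The vector $v=M^{-1}\mathbf 1$ is nonnegative. Indeed, $v_n=1/\lambda_n$, and for $k<n$
$$M_{kk}v_k=\sum_{j>k}(M_{k+1,j}-M_{kj})v_j,$$
where all the coefficients are nonnegative. By (10), $\sum_ku_k=\mathbf 1^{\mathsf T}v-\lambda\sum_ke_kv_k$. It suffices to prove $e_k\ge0$.

Reverse time in the first $k$ nodes. By (F2), $G_k$ becomes the interarrival time of two updates and $G_0$ their interdeparture time. The variable $K_k-1$ becomes the number of cross packets that enter the first node between them. Given $K_k$, the mean of $G_k$ is $K_k/\lambda_k$. The entry times, measured from the first update, are $G_k$ times independent uniform variables.

Part (a) of the Lemma, with $j=0$, shows that $E[G_0\mid K_k,G_k]$ is nondecreasing in $G_k$. Therefore $e_k=\lambda_kE[\operatorname{Cov}(G_0,G_k\mid K_k)]\ge0$. ∎

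Taking $J=\{i,j\}$ in part (i), we find for any two routings with the same loads that
$$\bar H'-\bar H\ \longrightarrow\ \frac{\Gamma'_{ij}-\Gamma_{ij}}{\lambda_i\lambda_j}. \tag{11}$$
This gives a converse to Theorem 2. For weakly nested routings with equal loads, **$\bar H\le\bar H'$ holds at all stable service rates if and only if $\Gamma\le\Gamma'$ entrywise.**

## 5 Examples

### 5.1 Queues in tandem with Markov cross traffic

Suppose each node carries cross traffic of rate $\sigma$. A cross packet continues to the next node with probability $p$, and new traffic of rate $(1-p)\sigma$ replaces what leaves. Then $\Gamma_{ij}=\sigma p^{j-i}$. For $n\ge2$ and $\sigma>0$, Theorem 2 shows that $\Pr(H>x)$ is strictly increasing in $p$.

To evaluate the bound of Theorem 3, set $e_k=0$ in (10). This gives $(\lambda+\sigma)c_1=\sigma/\lambda^2$, and $(\lambda+\sigma)c_k=(\sigma+p\lambda)c_{k-1}$ for $k\ge2$. By (9),
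$$\bar H-\sum_{j=1}^n\frac1{\mu_j-\lambda-\sigma}\ \ge\ \frac{\sigma}{\lambda(\lambda+\sigma)}\left(\frac{\sigma+p\lambda}{\sigma+\lambda}\right)^{n-1},$$
with equality in the limit where all nodes saturate. In that limit, the excess of age over delay decays geometrically with $n$ if $p<1$, and is independent of $n$ if $p=1$.

For $\sigma=0$ the limiting excess is zero, in agreement with the exact two-queue formula [14, Theorem 2]. For identical queues, the expression in [12] has excess $1/\lambda-n\lambda/\mu^2$. This tends to $(1-n)/\lambda$, so the expression is not exact for $n\ge2$.

### 5.2 Two-node paths

In the two-class network of [12], a class first passes through a private queue and then through a shared one. By the mirror property of Sect. 4.1, its age distribution is unchanged if the classes share the first queue and separate afterwards, with each queue keeping its service rate.

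Now let both nodes carry cross traffic, and let $\Gamma'_{12}>\Gamma_{12}$. Given the $s_j$, the factor $\psi_1$ depends only on $\tau_0$, and $\phi_2$ only on $x-\tau_2$. Integrating (8) over $x$ turns each factor into the mean extra delay caused by removing a tick at a last node. This postpones the probe by at most one tick, so
$$0<\bar H'-\bar H\le\frac{\Gamma'_{12}-\Gamma_{12}}{\mu_1\mu_2}.$$
By (11), the upper bound is attained in the heavy-traffic limit.

### 5.3 A network with crossing routes

Let $n=4$ and $\lambda=1/2$. Let $\gamma'$ consist of the classes $[1,2]$, $[2,3]$ and $[3,4]$, each of rate 1. Obtain $\gamma$ by replacing $[1,2]$ with $[1,1]$ and $[2,2]$, each of rate 1. The loads agree, and the only difference in overlap is $\Gamma'_{12}-\Gamma_{12}=1$.

**Theorem 4.** *For these routings there are stable service rates and an $x>0$ such that $\Pr(H'>x)<\Pr(H>x)$.*

*Proof.* Take $\mu_4=4$ and $\mu_1=\mu_2=L$. We first choose $\mu_3$.

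Run the cross traffic alone, starting with one packet at node 4 and no others. Let $p_T$ be the probability that node 4 does not empty during a time $T$ and that the network is then back in its initial state. As $\min(\mu_3,L)\to\infty$, $p_T$ tends to the corresponding M/M/1 probability,
$$e^{-5T}\sum_{k\ge0}\frac{(4T^2)^k}{k!\,(k+1)!}=e^{-T+o(T)}\qquad(T\to\infty).$$
Fix $T$ and $\mu_3\ge5$ so that $p_T\ge e^{-5T/4}$ for all large $L$.

Now let $L\to\infty$, with $x=\frac12\log L$ and $w=L^{-1}\log^2L$. Constants below do not depend on $L$. By (8), we must show that $\int\psi_1\phi_2m\,d\tau<0$.

We have $\psi_1\ge0$, because node 1 is last in the mirror. Under the coupling of Sect. 4.2, write $\phi_2=\phi^+-\phi^-$. Here $\phi^+$ is the probability that removing the spare tick of node 2 makes a timely probe late, and $\phi^-$ is the probability of the opposite change.

*Upper bound for $\phi^+$.* The set where $s_1>w$ or $s_2>w$ has mass $o(w^5)$, and we discard it. Let $I=[\tau_0,\tau_2+w]$, which has length at most $3w$. Except with probability $O(w^6)$, node 2 receives at most six packets in $I$ and has at least seven Poisson ticks in $I$. It then empties in both coupled networks, after which its departures agree. Similarly, in the mirror, the effect of the spare tick at node 1 ends by time $x-\tau_0+w$. The total mass of $m$ on $\Delta_x$ is at most $x$, so the exceptional events contribute $o(w^5)$. We ignore them too.

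In the mirror, the spare tick can then affect timely delivery only if $\tau_0<w$ and node 3 ticks in $[x-\tau_2,\,x-\tau_0+w]$. If $s_3\le w$, node 4 must also tick in an interval of length at most $4w$. Thus we may restrict to $\tau_0<w$, where $\psi_1=O(w)$, and $\psi_1=O(w^2)$ if $s_3\le w$.

In the forward direction, the removal matters only if the probe or a $[2,3]$ packet enters during $I$. Hence $\phi^+=O(w)$. The region $\{\tau_0<w,\ s_3\le w\}$ has mass $O(w^2)$, so it contributes $O(w^5)$.

If $s_3>w$, node 3 does not tick during $I$. The removal then changes only the order of the packets waiting there at time $\tau_2+w$, and it can only move $[3,4]$ packets forward. If the probe is not among the waiting packets, it leaves node 3 at the same time in both networks. The packets ahead of it reach node 4 no later after the removal, so it is not delayed.

A delay therefore requires both the probe and a $[3,4]$ packet to enter during $I$. This has probability $O(w^2)$, or $O(w^3)$ if a third packet also enters. With no third packet, the probe is delivered by $\tau_4+X_3+X_4$, where the $X_j$ are independent exponentials of rates $\mu_j$. Since $\nu_3,\nu_4,\mu_3,\mu_4$ all exceed 2, averaging over $s_3,s_4$ gives a probability $O(e^{-2x})=O(w)$ that this time exceeds $x$. Including the factors $O(w)$ from $\tau_0$ and from $\psi_1$, we conclude that
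$$\int_{\Delta_x}\psi_1\phi^+m\,d\tau=O(w^5)=O(L^{-5}\log^{10}L). \tag{12}$$

*Lower bound for $\phi^-$.* Restrict to $\tau_0,s_1,s_2\in[1/L,2/L]$ and $s_3,s_4\in[1,2]$. This region has mass at least $c/L$, where $c$ denotes a positive constant. Event (E) in the mirror gives $\psi_1\ge c/L$ there. With probability at least $c/L^2$, all of the following occur:

- Up to time 5, the only packets to enter are one of class $[2,3]$ in $(\tau_1,\tau_2)$ and one of class $[3,4]$ in $(\tau_2,\tau_2+1/L)$.
- The first Poisson tick of node 2 lies in $(\tau_2+1/L,\tau_2+2/L)$.
- The first Poisson tick of node 3 lies in $(\tau_4,5)$, and node 4 does not tick in $(\tau_4,5]$.

With the spare tick at node 2, the $[3,4]$ packet is second at node 3 and is still at node 4 at time 5. Without that tick, it is first, uses the spare ticks of nodes 3 and 4, and the network is empty at time 5. From then on, the two networks differ by one packet at node 4, until that node empties in the first network.

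Starting at time 5, repeat the event defining $p_T$, with no probe generated, for as many periods as fit before $x-1$. This has probability at least $e^{-7x/4}=L^{-7/8}$. In the remaining time, with probability at least $c$, no cross packet enters, the probe reaches node 4, and that node ticks exactly once, after the probe's arrival. The probe is then timely only in the network without the spare tick. Hence
$$\int_{\Delta_x}\psi_1\phi^-m\,d\tau\ge cL^{-4-7/8},$$
which exceeds (12) for large $L$. ∎

## 6 Conclusions and open issues

On a feed-forward overtake-free path of exponential FCFS queues, the node loads determine the delay distribution but not the age. By (11), any two different routings with the same loads have different mean ages at some service rates. Among weakly nested routings, the overlaps decide exactly when one routing is better than another at all service rates. Theorem 4 shows that the ordering of distributions needs some restriction once there are four nodes.

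The counterexample concerns a tail probability. We have not determined whether the *mean* age increases with the overlaps for every routing, or whether the bound of Theorem 3(ii) holds without weak nesting. Paths on which cross traffic returns to an earlier node also remain open, since their inputs are no longer independent Poisson processes.
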